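# Virtual Qubits at Polynomial Cost and a Learning Guarantee for Quantum AdaBoost on Fewer Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum classifiers are weak learners partly because devices have few qubits. Whether an ensemble can compensate depends on the cost of simulating a missing qubit, which in existing circuit-cutting schemes is exponential in the number of gates acting on it. We prove that the cost is polynomial. Every unitary circuit with $N$ qubits and $L$ gates can be simulated on $N-k$ qubits by $2^{O(k)}$ runs of circuits with $L^{O(k)}$ gates, where the exponents do not depend on $N$. This answers the virtual-qubit question of Bravyi, Smith and Smolin for general unitary circuits, and it gives the efficient removal of one qubit left open by Marshall, Tura and Dunjko. The main tool evaluates formulas in noncommuting operators with four ancilla qubits and a constant cost factor per level. As a consequence, whenever an $N$-qubit classifier separates quantum data with margin $\kappa$, classifiers on $N-k$ qubits satisfy the weak learning condition with edge $2^{-O(k)}\kappa$ at any circuit depth. This yields a risk bound for quantum AdaBoost on the smaller device.

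## I. Introduction

Boosting is a standard way to obtain accurate predictions from limited models. Adaptive boosting (AdaBoost) [1] repeatedly reweights the training data and combines the resulting base classifiers by a weighted vote. Its guarantees rest on the weak learning condition: under every reweighting, some base classifier must beat a random guess by a definite amount, called the edge.

Quantum models are limited by noise, depth and the number of qubits. Wang, Wang, Qi and Dong [2] therefore treated parameterized quantum circuits (PQCs) as weak learners and studied the prediction error of quantum AdaBoost. Later work considered multi-class problems [3] and noisy circuits [4]. Numerical studies suggest that combining small circuits can also save qubits [5, 6]. However, the analysis in Ref. [2] takes the availability of weak classifiers as an assumption. It leaves open whether a task solved with $N$ qubits has any efficient weak classifier on $N-1$ qubits.

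The underlying simulation problem was posed by Bravyi, Smith and Smolin [7], who asked what it costs to add $k$ virtual qubits to a processor. When each qubit meets at most $D$ two-qubit gates, their method takes $2^{O(kD)}$ runs. Later circuit-cutting schemes are likewise exponential in the number of cuts [8, 9]. Better trade-offs are known for Pauli-based and fermionic models, in which the width is tied to the number of resourceful gates [7, 10]. Marshall, Tura and Dunjko [11] showed that efficiently separating even one qubit, by changing only the gates across the cut, would imply $\mathsf{BPP}=\mathsf{BQP}$. They asked whether this obstruction extends to unrestricted schemes or whether one qubit can be removed efficiently.

Here we show that any fixed number of qubits can be removed from any unitary circuit in polynomial time. The number of runs depends only on the number of removed qubits. We then prove the weak learning condition for the smaller device, even when the data are quantum states too large for it to store.

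The proof builds on several earlier ideas. We expand blocks of the circuit by the recursion of Savitch [12], which Aaronson and Chen [13] applied to amplitudes. We evaluate the resulting formula in constant workspace, in the spirit of Barrington and of Ben-Or and Cleve [14]. Its entries are operators, so we use block encodings and qubitization [15]. Matrix arithmetic with few ancillas was developed by Vasconcelos and Gilyén [16] and by Kang and Su [17]. Their cost per operation grows with the precision, so logarithmically many nested operations give a superpolynomial bound. We remove this growth by writing each operation as an exact infinite product, as in infinite quantum signal processing [18, 19], and evaluating its long factors at low precision. Unequal precisions were used for a similar purpose in quantum search [20].

Section II fixes the notation. Section III states the simulation and learning guarantees, and Section IV compares them with other methods. Section V concludes, and the appendices contain the proofs.

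## II. Quantum Classifier, Quantum AdaBoost and Virtual Qubits

### A. Quantum Classifier

A circuit is a product of noiseless one- and two-qubit unitary gates. We write $\|\cdot\|$ for the spectral norm and call $A$ a contraction if $\|A\|\le1$. Statements about classical running time assume that the entries of the given gates are efficiently computable.

The training set consists of $n$ independent samples $(\rho(x_a),y_a)$ from a distribution $\mathcal D$, where $\rho(x)$ is an $N$-qubit state and $y\in\{-1,+1\}$. A PQC $U(\theta)$ has $L$ gates, of which $K\ge1$ are trainable single-qubit Pauli rotations. Multi-qubit rotations can be compiled into this form. The classifier is $\operatorname{sgn}f_\theta(x)$, where

$$f_\theta(x)=\operatorname{Tr}\big[Z\,U(\theta)\rho(x)U^\dagger(\theta)\big].$$

Here $Z$ acts on one qubit, and we set $\operatorname{sgn}0=1$. The prediction error of a classifier $h$ is $R(h)=\Pr_{\mathcal D}[h(x)\ne y]$. As in Ref. [2], classifiers are defined through exact expectation values.

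### B. Quantum AdaBoost

AdaBoost starts from the weights $\mathcal D_1(a)=1/n$. In round $t$ it selects a base classifier $h_t$, whose error under $\mathcal D_t$ is denoted by $\epsilon_t$, and sets

$$\alpha_t=\tfrac12\log\frac{1-\epsilon_t}{\epsilon_t},\qquad \mathcal D_{t+1}(a)\propto\mathcal D_t(a)\,e^{-\alpha_ty_ah_t(x_a)}.$$

After $T$ rounds it returns $h=\operatorname{sgn}\sum_t\alpha_th_t$.

### C. Virtual Qubits

Fix $1\le k\le N-5$ and put $q=k+4$. We call the first $q$ qubits *virtual* and the other $N-q$ *stored*. The device holds the stored qubits and four ancillas, which makes $N-k$ qubits in total. A gate is *crossing* if it acts on one virtual and one stored qubit. Every circuit has a block decomposition

$$U=\sum_{i,j\in\{0,1\}^q}|i\rangle\langle j|\otimes U_{ij},$$

where each $U_{ij}$ is a contraction on the stored qubits.

For a contraction $A$, the operator

$$\Gamma(A)=\begin{pmatrix}\sqrt{I-A^\dagger A/4}&A^\dagger/2\\ A/2&-\sqrt{I-AA^\dagger/4}\end{pmatrix}$$

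is Hermitian and unitary. Let it act on ancilla 4 and the stored qubits, and let $\Pi_0=|000\rangle\langle000|$ act on ancillas 1, 2 and 3. We define the *encoding* of $A$ as

$$E(A)=\Pi_0\otimes\Gamma(A)+(I-\Pi_0)\otimes I.\tag{1}$$

It satisfies $\langle0001|E(A)|0000\rangle=A/2$. Because $E(A)$ is specified on every ancilla state, it can be called while the ancillas hold other information.

## III. Guarantees on Fewer Qubits

### A. Simulation Guarantee

Our main result implements every block of a large circuit on the small device. The results of this section are proved in Appendix B.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $U$ be an $N$-qubit circuit with $L\ge1$ gates, of which $m$ are crossing. For all $i,j\in\{0,1\}^q$ and $0<\eta\le1$, there is a circuit on $N-k$ qubits with at most*

$$G=\Big(2+\frac mk\Big)^{Ck}\,\frac L\eta\tag{2}$$

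*gates that is within $\eta$ of $E(U_{ij})$ in spectral norm. It can be found classically in time polynomial in $G$ and $N$.*

No assumption is made on the geometry, depth or entanglement of $U$. The blocks also suffice to reproduce all $N$ output bits.

**Corollary 1.** *Let $0<\varepsilon\le1$. The outcome of measuring $U|0^N\rangle$ in the computational basis can be sampled within total variation distance $\varepsilon$ on $N-k$ qubits. This takes an expected $2^{O(k)}$ runs of circuits with $(2+L/N)^{O(k)}L/\varepsilon$ gates each.*

### B. Base Classifiers

A quantum input $\rho(x)$ does not fit on the device. We therefore measure its virtual qubits as they arrive. By inserting at most $2K$ swap gates, we may assume that all trainable rotations act on the last qubit. For a Pauli string $P\in\{I,X,Y,Z\}^{\otimes q}$ and $i\in\{0,1\}^q$, put

$$A_{P,i}(\theta)=\big[(P\otimes I)\,U^\dagger(\theta)ZU(\theta)\big]_{ii}.$$

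> **Algorithm 1: Base circuit on $N-k$ qubits**
>
> **Input:** One copy of $\rho(x)$, the parameters $\theta,P,i$, and an accuracy $\eta$.
>
> 1. Receive the virtual qubits one at a time in an ancilla. Measure the corresponding factor of $P$ and reset the ancilla. Store the remaining qubits.
> 2. Prepare the ancillas in $|+\rangle|000\rangle$ and apply the circuit of Theorem 1 for $E(A_{P,i}(\theta))$.
> 3. Flip ancilla 4, controlled on ancilla 1 being $|0\rangle$. Then measure $X$ on ancilla 1.
>
> **Output:** The product of all the $\pm1$ outcomes.

Let $g_{\theta,P,i}(x)$ be the mean output. Our base classifiers are

$$h_{\theta,P,i,\tau}(x)=\operatorname{sgn}\big(g_{\theta,P,i}(x)-\tau\big),\qquad\tau\in[-1,1].\tag{3}$$

### C. Learning Guarantee

**Theorem 2.** *Suppose that some $\theta^*$ satisfies $yf_{\theta^*}(x)\ge\kappa>0$ with probability one under $\mathcal D$. Put $\gamma=2^{-2k-11}\kappa$ and take $\eta=\gamma$ in Algorithm 1. Then the base circuits have $(2L)^{O(k)}/\kappa$ gates, and the following statements hold.*

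*(a) Almost surely, every distribution on the training set admits a base classifier with weighted error at most $1/2-\gamma$.*

*(b) There is a number $d=O\big(Kk\log(2L/\kappa)\big)$ such that, for $n\ge d$ and $0<\delta<1$, with probability at least $1-\delta$ every run of AdaBoost with $0<\epsilon_t\le1/2-\gamma$ in all rounds returns a classifier satisfying*

$$R(h)\le e^{-\gamma^2T}+\frac4\gamma\sqrt{\frac{2d\log(en/d)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{4}$$

Part (a) is the weak learning condition, with an edge independent of both $N$ and $L$. It guarantees that suitable base classifiers exist. Finding their parameters remains a variational training problem.

Part (b) follows from classical margin theory [21, 22]. For fixed $k$, polynomially many rounds and samples make the right-hand side of Eq. (4) small. The risk bound stated in Ref. [2] has no factor $1/\gamma$. We do not use that bound, because its proof treats the zero-one loss as Lipschitz.

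## IV. Advantages of the Construction

### A. Advantage over Circuit Cutting

Suppose that each qubit meets at most $D$ two-qubit gates, so that $m\le5kD$. Table I compares the costs at fixed accuracy.

**Table I.** Cost of removing $k$ qubits.

| Method | Runs | Gates per run |
|---|---|---|
| Gate cutting [7] | $2^{O(kD)}$ | $O(L+kD)$ |
| This work | $2^{O(k)}$ | $(2+D)^{O(k)}L$ |

The dependence of the total cost on $D$ falls from exponential to polynomial. For circuits of polynomial size, any constant number of qubits can be removed in polynomial time, and polylogarithmically many in quasipolynomial time. For polylogarithmic depth, $O(\log N/\log\log N)$ qubits can be removed in polynomial time.

The obstruction of Ref. [11] concerns schemes that keep the circuit and replace its crossing gates. It does not apply here, since our circuits run pieces of the original many times, both forward and backward.

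### B. Advantage of Ensembles on Quantum Data

If the virtual qubits start in $|0^q\rangle$, a single base circuit suffices. Steps 2 and 3 of Algorithm 1, applied to the block $(U^\dagger ZU)_{00}$, give $f_\theta(x)/2$ within $2\eta$. This covers classical data, with the encoding circuit included in $U$.

For general quantum data, the proof of Theorem 2 expands $U^\dagger ZU$ into product observables across the cut, with total coefficient weight $2\cdot4^q$. Exponential growth in $q$ is necessary for such expansions. Let $N\ge2q+1$, and let the observable be the swap of the virtual register with $q$ stored qubits, tensored with $Z$ on another qubit. Its partial transpose has norm $2^q$, whereas partial transposition preserves the norm of a product operator. Every expansion into products of contractions therefore has weight at least $2^q$.

## V. Conclusion

We have shown that a fixed shortage of qubits costs only polynomial time for arbitrary unitary circuits. In supervised learning, such a shortage reduces the guaranteed edge by a constant factor, so boosting can recover an accurate classifier.

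The result concerns scaling. The constant $C$ is large and unoptimized, and the compiled circuits are too deep for present devices. We do not treat noise or mid-circuit measurements that cannot be deferred without extra qubits. It remains open whether the gate count $L^{O(k)}$ can be reduced to $2^{O(k)}\operatorname{poly}(L)$.

## Appendix A: Technical Lemmas

We first recall three classical results. For a real function $F$ and $\varrho>0$, let $\widehat R_\varrho(F)$ be the fraction of training samples with $yF(x)\le\varrho$.

**Lemma 1** (Corollary 7.6 of Ref. [22]). *Let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension at most $d\le n$, and fix $\varrho>0$. With probability at least $1-\delta$, every $F$ in the convex hull of $\mathcal H$ satisfies*

$$\Pr_{\mathcal D}[yF(x)\le0]\le\widehat R_\varrho(F)+\frac2\varrho\sqrt{\frac{2d\log(en/d)}n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

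**Lemma 2** (Theorem 7.7 of Ref. [22]). *If $0<\epsilon_t<1/2$ for all $t$, the AdaBoost vote $F=\sum_t\alpha_th_t/\sum_t\alpha_t$ satisfies*

$$\widehat R_\varrho(F)\le\prod_{t=1}^T2\sqrt{\epsilon_t^{1-\varrho}(1-\epsilon_t)^{1+\varrho}}.$$

**Lemma 3** (Warren's bound, in the form of Ref. [23]). *For $n\ge p$, any $n$ real polynomials of degree at most $\nu\ge1$ in $p$ variables realize at most $(8e\nu n/p)^p$ sign patterns in $\{-,0,+\}^n$.*

The next lemma is our main tool, and Appendix C proves it. A *formula* is a binary tree whose internal nodes are sums or ordered products. An assignment of operators to its leaves is *admissible* if the value at every node is a contraction. A *letter* is either a unitary on the four ancillas or the encoding $E(A)$ of a leaf. A *word* is a finite product of letters, and the empty word equals $I$.

**Lemma 4.** *There is an absolute constant $c\ge2$ with the following property. For every formula of depth $\Delta$ and every $0<\eta\le1$, there is a word of length at most $4c^{2\Delta}/\eta$ that is within $\eta$ of the encoding of the value at the root. The same word works for all admissible assignments, and it can be computed in time polynomial in $c^\Delta/\eta$.*

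## Appendix B: Proofs of the Main Results

### 1. Proof of Theorem 1

We build a shallow formula for $U_{ij}$ with an admissible assignment. Divide the circuit into $s=\max\{1,\lceil m/q\rceil\}$ consecutive segments, each with at most $q$ crossing gates.

*One segment.* As in gate cutting [7], expand each crossing gate as $\sum_\sigma M_\sigma\otimes\sigma$, where $\sigma$ runs over the four Pauli matrices on the stored qubit. Each $M_\sigma$ is a normalized partial trace of a unitary, so $\|M_\sigma\|\le1$. Every block of the segment is therefore a sum

$$\sum_\mu\omega_\mu V_\mu$$

of at most $4^q$ terms. Here $V_\mu$ is a circuit of at most $L$ gates on the stored qubits. The scalar $\omega_\mu$ is a matrix entry of a product of contractions on the virtual qubits, so $|\omega_\mu|\le1$. It can be computed with $2^{O(q)}L$ arithmetic operations.

Take the leaves to be $4^{-q}\omega_\mu V_\mu$ and add them in a balanced tree of depth at most $2q$. Every partial sum is a contraction, and the result is $4^{-q}$ times the block. Now apply $A\mapsto A+A$ a total of $2q$ times, duplicating the subtree at each step. This gives the block at depth at most $4q$, with a contraction at every node.

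*Several segments.* Split a sequence of segments into halves $U'$ and $U''$. Then

$$(U''U')_{ij}=\sum_{l\in\{0,1\}^q}U''_{il}U'_{lj}.$$

One level of products and $q$ levels of sums evaluate this expression. The partial sum over any set $\mathcal S$ of indices is the $(i,j)$ block of

$$U''\Big(\sum_{l\in\mathcal S}|l\rangle\langle l|\otimes I\Big)U',$$

so it is a contraction. Recursion gives a formula for $U_{ij}$, with an admissible assignment, of depth

$$\Delta\le4q+(q+1)\lceil\log_2s\rceil=O\big(k\log(2+m/k)\big).$$

*The letters.* An ancilla unitary takes $O(1)$ gates. A leaf has the form $\omega V$ with $V$ unitary. If $\widehat V$ denotes $V$ controlled on ancilla 4 being $|1\rangle$, Eq. (1) gives

$$E(\omega V)=\widehat V\,E(\omega I)\,\widehat V^\dagger.\tag{5}$$

Since $E(\omega I)$ acts only on the ancillas, this takes $O(L)$ gates. Lemma 4 now yields a circuit with $O(c^{2\Delta}L/\eta)$ gates, which proves Eq. (2). The formula has at most $2^\Delta$ leaves, so the classical construction takes polynomial time. ∎

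### 2. Proof of Corollary 1

Choose as virtual the $q$ qubits that meet the fewest gates. Then $m\le2qL/N$, and hence $m/k\le10L/N$.

Draw $i\in\{0,1\}^q$ uniformly, apply the circuit for $E(U_{i,0^q})$ to the all-zero state, and measure every qubit. Accept if the ancillas read $0001$, and output $(i,z)$, where $z$ is the outcome on the stored qubits. Otherwise repeat.

For the exact encoding, a run accepts with output $(i,z)$ with probability

$$p_0\,|\langle i,z|U|0^N\rangle|^2,\qquad p_0=2^{-q-2}.$$

The approximation changes the distribution of a run by at most $2\eta$ in $\ell_1$ norm. Take $\eta=\varepsilon p_0/4$. The acceptance probability is then at least $p_0/2$, and the total variation error after conditioning is at most $2\eta/p_0\le\varepsilon$. Equation (2) gives the gate count. ∎

### 3. Proof of Theorem 2

After the swaps are inserted, $(P\otimes I)U^\dagger ZU$ has at most $6L+q+1$ gates, of which at most $6L$ are crossing. By Theorem 1, each base circuit has at most $G'=(2L)^{O(k)}/\kappa$ gates.

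*Part (a).* Write $\operatorname{Re}A=(A+A^\dagger)/2$. The Pauli expansion on the virtual qubits reads

$$U^\dagger ZU=\sum_PP\otimes O_P,\qquad O_P=2^{-q}\sum_iA_{P,i}=2^{-q}\sum_i\operatorname{Re}A_{P,i}.$$

The last equality holds because $O_P$ is Hermitian.

With the exact encoding, steps 2 and 3 of Algorithm 1 form a Hadamard test for $A_{P,i}/2$. The mean output is then $\frac12\operatorname{Tr}[(P\otimes\operatorname{Re}A_{P,i})\rho(x)]$, and the approximation changes it by at most $2\eta$. Averaging uniformly over the $8^q$ pairs $(P,i)$ gives

$$\Big|\mathbb E_{P,i}\,g_{\theta,P,i}(x)-\frac{f_\theta(x)}{2\cdot4^q}\Big|\le2\eta.$$

For $\tau$ uniform on $[-1,1]$ and $|g|\le1$, we have $\mathbb E_\tau\operatorname{sgn}(g-\tau)=g$. Since $\kappa/(2\cdot4^q)=4\gamma$ and $\eta=\gamma$, almost every sample satisfies

$$\mathbb E_{P,i,\tau}\big[y\,h_{\theta^*,P,i,\tau}(x)\big]\ge2\gamma.$$

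Average this inequality over any distribution on the training set. Some triple $(P,i,\tau)$ then has correlation at least $2\gamma$ with the labels, so its weighted error is at most $1/2-\gamma$.

*Part (b).* The trainable gates act on a stored qubit, so the scalars $\omega_\mu$ do not depend on $\theta$. Neither does the word of Lemma 4. Thus $\theta$ enters only through the controlled rotations in Eq. (5), whose entries are affine in the sines and cosines of the half-angles. For fixed $x,P,i$, the function $g_{\theta,P,i}(x)-\tau$ is therefore a polynomial of degree at most $2G'$ in $p=2K+1$ real variables.

By Lemma 3, a shattered set of size $n'\ge p$ satisfies

$$2^{n'}\le8^q(16eG'n'/p)^p.$$

The VC dimension is consequently $O(q+K\log G')=O(Kk\log(2L/\kappa))$.

Take $\varrho=\gamma/2$ and put $v=1-2\epsilon_t\ge2\gamma$, so that $\varrho\le v/4$. The square of the $t$th factor in Lemma 2 has logarithm

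$$\log(1-v^2)+2\varrho\operatorname{artanh}v\le\log(1-v^2)+\frac v2\operatorname{artanh}v\le-\frac{v^2}2\le-2\gamma^2.$$

The second inequality follows by comparing power series term by term. Hence $\widehat R_\varrho(F)\le e^{-\gamma^2T}$, and Lemma 1 gives Eq. (4). ∎

## Appendix C: Proof of Lemma 4

Fix the formula. The unitaries below act on the ancillas and the stored qubits, and they may depend on the admissible assignment. We use a cost measure that covers all precisions at once.

**Definition 1.** A unitary $V$ is *$\lambda$-cheap* if, for every $\eta>0$, some word of length at most $\lambda^2/\eta$ is within $\eta$ of $V$ for all admissible assignments.

Every letter is $\sqrt2$-cheap: use the letter itself if $\eta\le2$, and the empty word otherwise. The inverse of a letter is a letter, so $V^\dagger$ is $\lambda$-cheap whenever $V$ is.

The next lemma shows that costs add under products and shrink when a unitary only conjugates a small rotation.

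**Lemma 5.**

*(a) Let $V_r$ be $\lambda_r$-cheap, with $\lambda_r>0$ and $\sum_r\lambda_r\le\lambda$. If the finite or infinite product $\prod_rV_r$ converges in norm, it is $\lambda$-cheap.*

*(b) Let $V$ be $\lambda$-cheap, and let $Q$ be an ancilla unitary with $\|Q-I\|\le t$. Then $VQV^\dagger$ is $\sqrt t\,(2\lambda+1)$-cheap.*

*Proof.* (a) Approximate $V_r$ within $\eta\lambda_r/\lambda$ by a word of length at most $\lambda\lambda_r/\eta$. The lengths sum to at most $\lambda^2/\eta$, so only finitely many of these words are nonempty. The errors sum to at most $\eta$.

(b) If $\eta\ge t$, use the empty word. Otherwise choose a word $\widetilde V$ within $\eta/(2t)$ of $V$. Since $\widetilde V$ is exactly unitary,

$$\|\widetilde VQ\widetilde V^\dagger-VQV^\dagger\|=\|\widetilde V(Q-I)\widetilde V^\dagger-V(Q-I)V^\dagger\|\le2t\|\widetilde V-V\|\le\eta.$$

The word $\widetilde VQ\widetilde V^\dagger$ has length at most $4t\lambda^2/\eta+1\le t(2\lambda+1)^2/\eta$. ∎

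We next write a smooth function as a product of rapidly shrinking rotations. This is a variant of infinite quantum signal processing [18, 19], combined with amplitude amplification [24], and we give a direct proof. Put

$$\mathcal R(\beta)=\begin{pmatrix}\cos\beta&\sin\beta\\-\sin\beta&\cos\beta\end{pmatrix}.$$

**Lemma 6.** *Let $\varphi$ be a $C^8$ map from the unit circle to itself. There are an integer $r\ge0$ and complex numbers $u_\ell$, $\ell\in\mathbb Z$, with $|u_\ell|\le(1+|\ell|)^{-6}$, such that the product*

$$\Phi(z)=\prod_{\ell=0,1,-1,2,-2,\dots}e^{Y_\ell},\qquad Y_\ell=\begin{pmatrix}0&u_\ell z^\ell\\-\bar u_\ell z^{-\ell}&0\end{pmatrix},$$

*converges uniformly on $|z|=1$ and satisfies*

$$\Phi\,(Z\Phi^\dagger Z\Phi)^r\,\mathcal R(-\pi/2)=\operatorname{diag}(\varphi,\bar\varphi).\tag{6}$$

*Proof.* For $u(z)=\sum_\ell u_\ell z^\ell$, define

$$\|u\|_*=\sum_\ell(1+|\ell|)^6|u_\ell|.$$

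The functions of finite norm form a Banach algebra, because $1+|\ell+\ell'|\le(1+|\ell|)(1+|\ell'|)$. This algebra contains $\varphi$, whose Fourier coefficients are $O(|\ell|^{-8})$. Give $2\times2$ matrices over it the maximum row-sum norm.

For any such $u$, we have $\sum_\ell\|Y_\ell\|_*=\|u\|_*$. The corresponding product $\Phi_u$ therefore converges in this norm, and hence uniformly. Expanding the exponentials gives

$$\Phi_u=I+\sum_\ell Y_\ell+\mathcal N(u),$$

where $\mathcal N(u)$ collects the terms of degree at least two in the $Y_\ell$.

The terms of degree $p$ are majorized by $(\sum_\ell\|Y_\ell\|_*)^p/p!$, and each $Y_\ell$ is real-linear in $u$. The derivative of $\mathcal N$ at $u$ thus has norm at most

$$\sum_{p\ge2}\frac{\|u\|_*^{p-1}}{(p-1)!}=e^{\|u\|_*}-1.$$

This is less than $1/2$ on the ball $\|u\|_*\le2/5$. So $\mathcal N$ is $\frac12$-Lipschitz on that ball, and $\mathcal N(0)=0$.

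Put $\beta=\pi/(4r+2)$, with $r$ so large that $b=\varphi\sin\beta$ has $\|b\|_*\le1/6$. Let $\mathcal N(u)_{01}$ denote the upper right entry. The map

$$\Psi(u)=b-\mathcal N(u)_{01}\tag{7}$$

sends the ball into itself and is $\frac12$-Lipschitz. Its fixed point $u$ obeys the required bound on $|u_\ell|$, and the upper right entry of $\Phi=\Phi_u$ equals $b$.

For each $z$, the matrix $\Phi(z)$ lies in $SU(2)$ and its off-diagonal entries have modulus $\sin\beta$. Hence $\Phi=D_1\mathcal R(\beta)D_2$ for diagonal matrices $D_1,D_2\in SU(2)$ depending on $z$. It follows that $Z\Phi^\dagger Z=D_2^\dagger\mathcal R(\beta)D_1^\dagger$, and so

$$\Phi(Z\Phi^\dagger Z\Phi)^r=D_1\mathcal R(\pi/2)D_2=\begin{pmatrix}0&\varphi\\-\bar\varphi&0\end{pmatrix}.$$

Multiplication by $\mathcal R(-\pi/2)$ proves Eq. (6). ∎

Together, Lemmas 5 and 6 show that applying a smooth function costs only a constant factor.

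**Lemma 7.** *Let $\varphi$ be as in Lemma 6, and let $W$ be a unitary that does not act on ancilla 1. Suppose that*

$$\Lambda=|0\rangle\langle0|_1\otimes W+|1\rangle\langle1|_1\otimes I$$

*is $\lambda$-cheap, with $\lambda\ge\sqrt2$. Then*

$$\mathcal F=|0\rangle\langle0|_1\otimes\varphi(W)+|1\rangle\langle1|_1\otimes\varphi(W)^\dagger$$

*is $c_\varphi\lambda$-cheap, where $c_\varphi$ depends only on $\varphi$.*

*Proof.* Substitute $W$ for $z$ in Lemma 6, with the $2\times2$ matrices acting on ancilla 1. The factor $e^{Y_\ell}$ becomes $\Lambda^\ell Q_\ell\Lambda^{-\ell}$, where

$$Q_\ell=\exp\begin{pmatrix}0&u_\ell\\-\bar u_\ell&0\end{pmatrix},\qquad\|Q_\ell-I\|\le(1+|\ell|)^{-6}.$$

The power $\Lambda^\ell$ is $|\ell|\lambda$-cheap. By Lemma 5(b), this factor is $\lambda_\ell$-cheap with

$$\lambda_\ell=\frac{2|\ell|\lambda+1}{(1+|\ell|)^3}\le\frac{2\lambda}{(1+|\ell|)^2}.$$

These numbers sum to less than $5\lambda$, so $\Phi(W)$ is $5\lambda$-cheap by Lemma 5(a). Equation (6) writes $\mathcal F$ as a product of $2r+1$ copies of $\Phi(W)^{\pm1}$ and $2r+1$ letters. We may take $c_\varphi=6(2r+1)$. ∎

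We can now evaluate one node of the formula without any further ancilla.

**Lemma 8.** *There is an absolute constant $c\ge2$ with the following property. Let $E(A_1)$ and $E(A_2)$ be $\lambda$-cheap, with $\lambda\ge\sqrt2$. Let $A$ be $A_1A_2$ or $A_1+A_2$, and assume $\|A\|\le1$. Then $E(A)$ is $c\lambda$-cheap.*

*Proof.* The operator $E(A_1)$ applies $\Gamma(A_1)$ to the pair of ancilla basis states $0000,0001$ and acts as the identity on the other fourteen. Conjugation by a permutation of the ancilla basis moves this action to any ordered pair. A product of at most eight such conjugates applies $\Gamma(A_1)$ with any ancilla as target, under any control condition on the other three. The same holds for $A_2$. All these operations are $O(\lambda)$-cheap.

Let subscripts indicate the target ancilla, and let $H$ be the Hadamard gate. For a product and for a sum, respectively, define

$$B=X_2\Gamma_2(A_1)\,X_3\Gamma_3(A_2),$$

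$$B=H_3X_2\big[\,|0\rangle\langle0|_3\otimes\Gamma_2(A_1)+|1\rangle\langle1|_3\otimes\Gamma_2(A_2)\big]H_3.$$

Let $\Pi=|00\rangle\langle00|$ on ancillas 2 and 3. In both cases $\Pi B\Pi=\Pi\otimes A/4$.

It remains to restore the normalization and to remove the other blocks of $B$. Define

$$\widetilde B=\mathrm i|1\rangle\langle0|_4\otimes B-\mathrm i|0\rangle\langle1|_4\otimes B^\dagger,\qquad J=\mathrm i|1\rangle\langle0|_4\otimes A-\mathrm i|0\rangle\langle1|_4\otimes A^\dagger.$$

Then $\widetilde B$ is a Hermitian unitary, $\|J\|\le1$, and $\Pi\widetilde B\Pi=\Pi\otimes J/4$. The unitary $W=(2\Pi-I)\widetilde B$ satisfies

$$\operatorname{Re}W=\Pi\widetilde B\Pi-(I-\Pi)\widetilde B(I-\Pi).\tag{8}$$

The operator $\widetilde B$ is the Pauli $Y$ on ancilla 4 times $|0\rangle\langle0|_4\otimes B+|1\rangle\langle1|_4\otimes B^\dagger$. Hence $W$, controlled on ancilla 1, is a product of a constant number of ancilla unitaries and controlled operations $\Gamma(A_1)$ and $\Gamma(A_2)$. It is $O(\lambda)$-cheap.

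Fix a real $C^8$ function $\chi$ with $\chi(t)=-\frac12\arcsin(2t)$ for $|t|\le1/4$. For example, multiply this expression by a $C^8$ piecewise polynomial that equals $1$ for $|t|\le1/4$ and vanishes for $|t|\ge1/3$. Apply Lemma 7 with $\varphi(z)=e^{\mathrm i\chi(\operatorname{Re}z)}$. The resulting $\mathcal F$ is $O(\lambda)$-cheap. By Eq. (8), it commutes with $\Pi_0$ and acts on the range of $\Pi_0$ as

$$V=\exp\big(-\tfrac{\mathrm i}2\arcsin(J/2)\big).$$

Since $Z_4JZ_4=-J$ and $J^2=\operatorname{diag}(A^\dagger A,AA^\dagger)$, we obtain

$$VZ_4V^\dagger=V^2Z_4=\Big(\sqrt{I-J^2/4}-\tfrac{\mathrm i}2J\Big)Z_4=\Gamma(A).$$

Finally, $E(0)=\Pi_0\otimes Z_4+(I-\Pi_0)\otimes I$ is an ancilla unitary. Outside the range of $\Pi_0$, the actions of $\mathcal F$ and $\mathcal F^\dagger$ cancel. Therefore

$$\mathcal F\,E(0)\,\mathcal F^\dagger=E(A)$$

on the whole space, and Lemma 5(a) completes the proof. ∎

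*Proof of Lemma 4.* The encodings of the leaves are $\sqrt2$-cheap. By induction and Lemma 8, the encoding of the root is $\sqrt2\,c^\Delta$-cheap. At accuracy $\eta/2$, this gives a word of length at most $4c^{2\Delta}/\eta$ that works for all admissible assignments. We reserve the other $\eta/2$ for rounding the letters.

It remains to compute the word. The recursion uses only the explicit bounds $\lambda_\ell$ above. The length budgets of the calls made by any step sum to at most the budget of that step, and a budget below one gives the empty word. The structure of the word is thus found in polynomial time.

Apart from finitely many fixed matrices, the ancilla letters are the $Q_\ell$, and inverse-polynomial accuracy suffices for them. The estimate in Lemma 6 also holds in the unweighted norm $\|u\|_1=\sum_\ell|u_\ell|$. Iterate Eq. (7) from zero, keeping only the coefficients with $|\ell|\le M$ and making a numerical error of at most $\zeta\le1/30$ per step. The iterates $v^{(t)}$ remain in the ball of radius $2/5$ and satisfy

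$$\|v^{(t+1)}-u\|_1\le\tfrac12\|v^{(t)}-u\|_1+M^{-6}+\zeta.$$

Each step multiplies $2M+1$ matrices of Laurent polynomials, and the coefficients of $b$ are obtained by quadrature. Taking $M\ge\zeta^{-1/6}$, we reach accuracy $O(\zeta)$ after $O(\log(1/\zeta))$ steps, in time polynomial in $1/\zeta$. ∎
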